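# A COMPLEXITY BOUND FOR GENERALIZED WALRAS–WALD EQUILIBRIUM THAT IS UNIFORM OVER NONNEGATIVE TECHNOLOGY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Generalized Walras–Wald Equilibrium (GE) of an economy with a nonnegative technology matrix $A$ and strongly monotone Lipschitz price and factor functions. These functions need not be separable or be gradients. R. A. Polyak's bound on the number of steps needed to find GE grows quadratically with $\|A\|$, and the best later first-order bounds grow linearly. We give a deterministic method whose bound does not contain $\|A\|$. Up to logarithmic factors, it reaches distance $\varepsilon$ from GE with $\kappa$ evaluations of the price and factor functions and $\kappa+\min\{e_*,\Pi/\varepsilon,V/\varepsilon^2\}$ matrix-vector products. Here $\kappa$ is the condition number of the two functions and $e_*$ is the largest of certain elasticity ratios at equilibrium. The quantities $\Pi$ and $V$ have explicit upper bounds independent of $A$. For deterministic methods that use products and evaluations, each term is optimal up to logarithmic factors.

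## 1. Introduction

In the Linear Programming (LP) model of resource allocation, neither the prices of goods nor the supplies of factors react to the market. The Generalized Walras–Wald Equilibrium of Zuchovitsky, Polyak and Primak lets both react. Prices $c(x)$ depend on the output $x$, and supplies $b(\lambda)$ depend on the factor prices $\lambda$.

Polyak [16, Theorem 2] proved that the projected pseudo-gradient method converges to GE with ratio $(1-\gamma^2L^{-2})^{1/2}$. Here $\gamma$ and $L$ are the strong monotonicity and Lipschitz constants of
$$g(x,\lambda)=(c(x)-A^T\lambda,\ Ax-b(\lambda)).$$
This gives $O((L/\gamma)^2\ln\varepsilon^{-1})$ steps. Later methods, reviewed in Section 3, removed the square.

Since $L\ge\|A\|$, these bounds can be arbitrarily large even when demand and supply are perfectly conditioned. A single good with large input coefficients spoils them, even if that good is not produced at equilibrium. For matrices of arbitrary sign, linear dependence on $\|A\|$ is unavoidable [20]. A technology matrix, however, is nonnegative, and the known convergence proofs for GE do not use this fact.

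We show that nonnegativity removes $\|A\|$ from the bound, with no assumption beyond those of [16, Theorem 2]. Let $\kappa$ be the condition number of $c$ and $b$. For any $E\ge\kappa$ and $0<\delta\le1$ we construct approximations $y^s$ to the GE $y^*$ such that
$$|y^{s+1}-y^*|^2\le\tfrac12|y^s-y^*|^2+V(E)/E+\delta G^2 .$$
Here $|\cdot|$ is a weighted Euclidean norm and $G$ is the size of $(c(0),b(0))$. The quantity $V(E)\le G^2/2$ is the equilibrium turnover of those markets whose elasticity ratio exceeds $E$.

Passing from $y^s$ to $y^{s+1}$ costs $\tilde O(\kappa)$ evaluations of $c$ and $b$ and $\tilde O(E)$ products with $A$ and $A^T$. The symbol $\tilde O$ hides powers of the logarithms of the dimension, of $E$ and of the relative accuracy. In particular, any fixed accuracy relative to $G$ is reached with $\tilde O(\kappa)$ products and evaluations, *for every nonnegative $A$*.

Section 2 fixes the assumptions, and Section 3 discusses earlier work. Section 4 solves an auxiliary separable market at a rate independent of $A$. Section 5 contains the method and the main theorem. Lower bounds are proved in Section 6, and the limits of the result are discussed in Section 7.

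## 2. The problem and the assumptions

The economy has $n$ goods and $m$ factors. We write $N=n+m$, $\Omega=\mathbf R^n_+\times\mathbf R^m_+$ and $y=(x,\lambda)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The operations $[\,\cdot\,]_+$, $\min$ and $\max$ act on vectors componentwise. We assume the following.

**A.** The $m\times n$ matrix $A$ has nonnegative entries.

**B.** There are $\alpha>0$ and $\kappa\ge 1$ such that $c:\mathbf R^n_+\to\mathbf R^n$ satisfies
$$(c(x)-c(x'),x-x')\le-\alpha\|x-x'\|^2,\qquad \|c(x)-c(x')\|\le\kappa\alpha\|x-x'\|.$$

**C.** There is $\beta>0$ such that $b:\mathbf R^m_+\to\mathbf R^m$ satisfies
$$(b(\lambda)-b(\lambda'),\lambda-\lambda')\ge\beta\|\lambda-\lambda'\|^2,\qquad \|b(\lambda)-b(\lambda')\|\le\kappa\beta\|\lambda-\lambda'\|.$$

The constants $\alpha,\beta,\kappa$ are known to the method. The hypotheses of [16, Theorem 2] imply A–C with $\kappa\le L/\gamma$. We put no sign condition on $c$ or $b$. Indeed, B forces $c_j$ to become negative far out on the $j$-th axis.

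A GE is a point $y^*=(x^*,\lambda^*)\in\Omega$ with
$$A^T\lambda^*\ge c(x^*),\quad Ax^*\le b(\lambda^*),\quad (A^T\lambda^*-c(x^*),x^*)=(b(\lambda^*)-Ax^*,\lambda^*)=0. \tag{1}$$
This is a variational inequality with a continuous strongly monotone operator, so it has exactly one solution (see [16, Theorem 1]). By (1), $b(\lambda^*)\ge0$, and $c_j(x^*)\ge0$ whenever $x_j^*>0$.

We use the notation
$$|y|^2=\alpha\|x\|^2+\beta\|\lambda\|^2,\qquad G^2=\frac{\|c(0)\|^2}{\alpha}+\frac{\|b(0)\|^2}{\beta},$$
$$\Pi^2=\frac{\|[c(x^*)]_+\|^2}{\alpha}+\frac{\|b(\lambda^*)\|^2}{\beta},\qquad V=(c(x^*),x^*)=(b(\lambda^*),\lambda^*).$$

The *elasticity ratios* of a good with $x_j^*>0$ and of a factor with $\lambda_i^*>0$ are
$$e_j=\frac{c_j(x^*)}{\alpha x_j^*},\qquad e_{n+i}=\frac{b_i(\lambda^*)}{\beta\lambda_i^*}.$$
If $c(x)=c(0)-\alpha x$ and $b(\lambda)=b(0)+\beta\lambda$, these are the price elasticity of demand and the reciprocal of the price elasticity of supply. A large ratio thus marks a market that behaves as in LP. Unproduced goods and free factors have no ratio.

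Let $e_*$ be the largest ratio, with $e_*=0$ if $y^*=0$. For $E>0$ put
$$V(E)=\sum_{j:\ e_j>E}c_j(x^*)x_j^*+\sum_{i:\ e_{n+i}>E}b_i(\lambda^*)\lambda_i^*.$$

**Lemma 1.** *Under A–C we have $|y^*|\le G$, $\Pi\le(1+\kappa)G$ and $V\le G^2/4$. Moreover $V(E)\le\min\{2V,\Pi^2/E\}$, and $V(E)=0$ for $E\ge e_*$.*

*Proof.* Apply B to $x^*,0$ and C to $\lambda^*,0$, and add. The terms equal to $V$ cancel, so
$$|y^*|^2\le(c(0),x^*)-(b(0),\lambda^*)\le G|y^*|.$$
The Lipschitz conditions give $\Pi\le G+\kappa|y^*|$. By B,
$$V\le(c(0),x^*)-\alpha\|x^*\|^2\le\|c(0)\|^2/(4\alpha).$$
All the products $c_j(x^*)x_j^*$ and $b_i(\lambda^*)\lambda_i^*$ are nonnegative, so $V(E)\le2V$. If $e_j>E$, then $c_j(x^*)x_j^*\le c_j(x^*)^2/(\alpha E)$, and similarly for factors. This gives $V(E)\le\Pi^2/E$. For $E\ge e_*$ the sums are empty. □

By a *product* we mean the computation of one pair $(Ax,A^T\lambda)$. By an *evaluation* we mean the computation of one pair $(c(x),b(\lambda))$. Arithmetic is exact, and a scalar power counts as one operation.

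## 3. Earlier bounds for GE and for nonnegative LP

Korpelevich's extragradient method [9], applied to GE by Polyak [17], needs $O((L/\gamma)\ln\varepsilon^{-1})$ steps. After rescaling $x$ and $\lambda$ this becomes
$$O((\kappa+K)\ln\varepsilon^{-1}),\qquad K=\|A\|/\sqrt{\alpha\beta}. \tag{2}$$
The sliding methods of Lan and Ouyang [11] and of Kovalev and Borodich [10] count evaluations and products separately. When $c$ and $b$ are gradients, $\kappa$ improves to $\sqrt\kappa$ [10]. Lee, Ryu and Yun [12] extend such acceleration to operators given as a gradient plus a monotone remainder. In all these results the number of products is linear in $K$, in agreement with the lower bounds for general matrices [10, 20].

Bounds that do not depend on the size of a nonnegative matrix are called *width-independent*. For packing and covering LP they go back to Luby and Nisan [13] and were improved, among others, by Allen-Zhu and Orecchia [1, 2]. Nearly tight oracle bounds are the subject of recent work of Diakonikolas and Kornowski [7]. We claim nothing new for LP. Width-independent methods also exist for fair packing [5, 6] and for least squares with nonnegative data [8].

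Those are optimization problems, and the scale of each coordinate can be read from the data. Under A–C there is no objective function. The natural scales $c_j(x^*)$ and $b_i(\lambda^*)$ are unknown, and their current estimates change with all the coordinates. Our main step is to make the scales variables of a larger monotone problem. We know of no earlier bound under A–C that is uniform in $A$ and polylogarithmic in $N$.

Several of our tools are borrowed.

- Truncating costs, and estimating curvature under small relative changes, comes from [1].
- The outer step is a Bregman form of Tseng's splitting [19]; compare [15].
- Freezing $c$ and $b$ over several steps is sliding [10, 11].
- Regularizers in which one variable sets the scale of another occur in Sherman's work on area convexity [18] and in [3].
- Elasticity bounds were used to control price adjustment, in a different market model, by Cole and Fleischer [4].

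## 4. An auxiliary separable market

For an integer $k\ge3$ define on $\mathbf R^2$
$$\rho(u,v)=([u]_+^k+[v]_+^k)^{1/k},\qquad\varphi=\frac{\rho^2}{2k},\qquad Y=\frac{\partial\varphi}{\partial v}.$$

**Lemma 2.** *The function $\varphi$ is convex and nondecreasing, and $\nabla\varphi$ is 1-Lipschitz. Also $0\le\partial\varphi/\partial u\le[u]_+/k$ and $0\le Y\le[v]_+/k$. For $v>0$,*
$$\frac Yv\le\frac{\partial Y}{\partial v}\le\frac{kY}{v}=\Big(\frac v\rho\Big)^{k-2}. \tag{3}$$

*Proof.* The function $\rho$ is convex, nonnegative and nondecreasing, hence so is $\varphi$. Where $\rho>0$ put $t_1=[u]_+/\rho$, $t_2=[v]_+/\rho$ and $t=(t_1^{k-1},t_2^{k-1})^T$. Then
$$\nabla\varphi=\rho t/k,\qquad k\nabla^2\varphi=(k-1)\operatorname{diag}(t_1^{k-2},t_2^{k-2})-(k-2)tt^T .$$
The gradient extends continuously by zero to the set $\{\rho=0\}$. All the claims follow from $0\le t_1,t_2\le1$. □

Let $B$ be a nonnegative $m\times n$ matrix. Let $u,v\in\mathbf R^N$ satisfy
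$$u_j\ge[v_j]_+/4\quad(1\le j\le n),\qquad v_{n+i}\ge0\quad(1\le i\le m). \tag{4}$$
Put $\bar v_j=[v_j]_+$ for $j\le n$. For $q,s\ge0$ define
$$\hat X_j(q)=Y(u_j,v_j-q),\qquad X_j(q)=\hat X_j(q)+2^{-k}\bar v_j,\qquad\Lambda_i(s)=Y(u_{n+i},v_{n+i}+s).$$
One may read $X_j(q)$ as the demand for good $j$ at price $q$, and $\Lambda_i(s)$ as the price at which the amount $s$ of factor $i$ is offered.

Starting from $\pi^0=\bar v$, move each price towards the unit cost, capped at $4\bar v_j$:
$$\pi^{t+1}=(1-\tau)\pi^t+\tau\min\{B^T\Lambda(BX(\pi^t)),\,4\bar v\},\qquad\tau=\frac1{128k^2}. \tag{5}$$
After $I=256k^3$ iterations put
$$x=X(\pi^I),\quad\tilde\lambda=\Lambda(Bx),\quad\tilde x=\hat X(B^T\tilde\lambda),\quad\tilde y=(\tilde x,\tilde\lambda),\quad\xi=(0,B(x-\tilde x)). \tag{6}$$

**Lemma 3.** *Under (4), with $Y$ applied componentwise,*
$$\tilde y=Y\big(u,\ v-(B^T\tilde\lambda,-B\tilde x)+\xi\big),\qquad\|\xi\|\le2^{-k}\|B\|(2+\|B\|^2)\|\bar v\|. \tag{7}$$

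*Proof.* The identity restates (6). For the estimate we may discard goods with $\bar v_j=0$, since $X_j\equiv0$ for them. We may then discard zero rows of $B$. After this, $X(\pi)$ and $BX(\pi)$ are positive vectors.

We first show that, for $q\ge 0$ and $s>0$,
$$\frac{\hat X_j(q)}{\bar v_j}\le-X_j'(q)\le\frac{8kX_j(q)}{\bar v_j},\qquad0\le\Lambda_i'(s)\le\frac{k\Lambda_i(s)}s. \tag{8}$$
Only the upper bound on $-X_j'$ is not immediate from (3) and (4). If $v_j-q\ge\bar v_j/8$, it follows from $\partial Y/\partial v\le kY/v$. If $0<v_j-q<\bar v_j/8\le u_j/2$, then (3) gives $-X_j'\le2^{2-k}\le8kX_j/\bar v_j$. If $q\ge v_j$, then $X_j'=0$.

Let
$$\Gamma(x)=\sum_i\int_0^{(Bx)_i}\Lambda_i(s)\,ds .$$
This function is convex and nondecreasing on $\mathbf R^n_+$. Its gradient $B^T\Lambda(Bx)$ is $\|B\|^2$-Lipschitz. By Brouwer's theorem on the box $[0,X(0)]$, there is $x^\circ=X(\pi^\circ)$ with $\pi^\circ=\nabla\Gamma(x^\circ)$. For $x=X(\pi)$ define
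$$U(\pi)=\Gamma(x)-\Gamma(x^\circ)+(\pi,x^\circ-x).$$
Since $\Gamma$ is convex and each $X_j$ is nonincreasing and 1-Lipschitz,
$$U(\pi)\ge(\pi-\pi^\circ,x^\circ-x)\ge\|x-x^\circ\|^2. \tag{9}$$
Also $X(\bar v)=2^{-k}\bar v\le x^\circ$, so $U(\pi^0)\le(\bar v,\hat X(\pi^\circ))\le\|\bar v\|^2$.

Consider one iteration $\pi\to\pi^+$ of (5), and note that $0\le\pi\le4\bar v$. Put
$$x=X(\pi),\quad q=\nabla\Gamma(x),\quad d=\min\{q,4\bar v\}-\pi,\quad\psi=[q-4\bar v]_+,\quad\Delta=X(\pi^+)-x.$$
Then $\pi^+=\pi+\tau d$, $q=\pi+d+\psi$ and $|d_j|\le4\bar v_j$. With $R=\Gamma(x+\Delta)-\Gamma(x)-(q,\Delta)$ we have
$$U(\pi^+)-U(\pi)=\tau(q-\pi,x^\circ-x)+(q-\pi^+,\Delta)+\tau(\psi,x-x^\circ)+R. \tag{10}$$
We estimate the four terms in turn.

By convexity of $\Gamma$, the first term is at most $-\tau U(\pi)$.

We have $d_j\Delta_j\le0$, and $\psi_j>0$ implies $d_j\ge0$ and $\Delta_j\le 0$. So the second term equals
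$$-\sum_j\big((1-\tau)|d_j|+\psi_j\big)|\Delta_j|.$$

The third term is at most $\tau\sum_j\psi_j\hat X_j(\pi_j)$. If a summand is positive, then $\pi_j<\bar v_j$ and $d_j\ge3\bar v_j$. The first inequality of (8) then gives
$$|\Delta_j|\ge(1-\exp(-3\tau))\hat X_j(\pi_j)\ge2\tau\hat X_j(\pi_j).$$
Hence the second and third terms together are at most $-\Theta/2$, where $\Theta=\sum_j(|d_j|+\psi_j)|\Delta_j|$.

It remains to bound $R$. By (8),
$$|\ln(1+\Delta_j/x_j)|\le8k\tau|d_j|/\bar v_j\le1/(4k),\qquad\text{so}\qquad|\Delta_j|/x_j\le16k\tau|d_j|/\bar v_j.$$
Let $s=Bx$. Because $B\ge0$, every $t$ between $s_i$ and $s_i+(B\Delta)_i$ satisfies $|\ln(t/s_i)|\le1/(4k)$. By (8), $\Lambda_i(t)\le\exp(1/4)\Lambda_i(s_i)$, and therefore $\Lambda_i'(t)\le2k\Lambda_i(s_i)/s_i$. The Cauchy–Schwarz inequality gives $(B\Delta)_i^2\le s_i\sum_jB_{ij}\Delta_j^2/x_j$. Thus
$$R\le k\sum_i\frac{\Lambda_i(s_i)}{s_i}(B\Delta)_i^2\le k\sum_j\frac{q_j\Delta_j^2}{x_j}\le16k^2\tau\sum_j\frac{q_j|d_j|}{\bar v_j}|\Delta_j|.$$
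Since $q_j\le4\bar v_j+\psi_j$, we have $q_j|d_j|/\bar v_j\le4(|d_j|+\psi_j)$. So $R\le64k^2\tau\Theta=\Theta/2$.

Now (10) gives $U(\pi^+)\le(1-\tau)U(\pi)$. By (9), the vector $x$ in (6) satisfies $\|x-x^\circ\|\le2^{-k}\|\bar v\|$. The vector $\tilde x+2^{-k}\bar v=X(\nabla\Gamma(x))$ lies within $\|B\|^2\|x-x^\circ\|$ of $x^\circ$. Hence $\|x-\tilde x\|\le2^{-k}(2+\|B\|^2)\|\bar v\|$, which proves (7). □

## 5. A method with moving scales for finding GE

Fix $E\ge\kappa$ and $0<\delta\le1$, and put
$$Q=32NE/\delta,\qquad k=\lceil8\log_2Q\rceil,\qquad M=\lceil E/\kappa\rceil,\qquad T=M\lceil3000k\kappa\rceil.$$
Since $Q\ge64$, we have $k\ge48$ and $2^{k/4}\ge8k$. It follows that
$$2^k\ge8kQ^6,\qquad3000kE\le T\le6002kE,\qquad(2T+1)2^{-k}\le\delta/4. \tag{11}$$

**Units.** Take $\sqrt\alpha\,x$ and $\sqrt\beta\,\lambda$ as new variables, and replace the data by
$$\frac{c(x/\sqrt\alpha)}{E\sqrt\alpha},\qquad\frac{b(\lambda/\sqrt\beta)}{E\sqrt\beta},\qquad\frac A{E\sqrt{\alpha\beta}}.$$
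This preserves (1) and turns $|\cdot|$ into $\|\cdot\|$. We describe and analyze the method in these units, while $G$, $\Pi$ and $V(E)$ keep their original values. Put
$$F(y)=(-c(x),b(\lambda)),\qquad Sy=(A^T\lambda,-Ax),\qquad Jy=(x,-\lambda),\qquad p^*=([c(x^*)]_+,b(\lambda^*)).$$
The operator $F$ is strongly monotone increasing with constant $1/E$ and Lipschitz with constant $\ell=\kappa/E\le1$. By Lemma 1 and the definition of $V(E)$,
$$\|y^*\|\le G,\qquad\|p^*\|=\Pi/E\le2G,\qquad W:=\sum_{l:\ p_l^*>y_l^*}p_l^*y_l^*=V(E)/E. \tag{12}$$

**Removal of goods.** Let $Z$ be the set of goods whose column of $A$ has sum greater than $Q/\sqrt N$. One product finds $Z$. From $Ax^*\le b(\lambda^*)$ we get
$$(Q/\sqrt N)\sum_{j\in Z}x_j^*\le\sum_ib_i(\lambda^*)\le2\sqrt N\,G.$$
Therefore
$$\varepsilon_Z:=\|(x_j^*)_{j\in Z}\|\le\delta G/(16E). \tag{13}$$

The method keeps the output of these goods at zero. From now on their coordinates are omitted from $A$, $S$, $J$, $F$ and all working vectors. Then $\|A\|\le Q$, and $F$ keeps its two constants. Let $\hat y,\hat p,\hat f$ be the vectors $y^*,p^*,F(y^*)$ of the full economy with these coordinates omitted. Then $\|F(\hat y)-\hat f\|\le\varepsilon_Z$.

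**The enlarged problem.** The method works with triples $w=(z,\omega,y)$ of nonnegative vectors. The functions $c$ and $b$ act on $z$, the matrix acts on $y$, and $\omega$ holds the scales. The triple to be approached is
$$\hat w=(\hat y,\ \hat p+\hat y,\ \hat y).$$
The three parts are tied together by the operator
$$Cw=(J(\omega-y),\ J(y-z),\ J(z-\omega)),$$
which is skew-symmetric and has norm $\sqrt3$.

We represent $w$ as $\nabla\Phi(\theta)$, where
$$\theta=(\zeta,u,v),\qquad\Phi(\theta)=\tfrac12\|[\zeta]_+\|^2+\sum_l\varphi(u_l,v_l).$$
For $w\ge0$ the conjugate function is $\Phi^*(w)=\frac12\|z\|^2+\sum_lh(\omega_l,y_l)$. Here, for scalars $\omega,y\ge0$ and $\sigma=1/(k-1)$,
$$h(\omega,y)=\tfrac k2\nu^2,\qquad\nu=(\omega^{1+\sigma}+y^{1+\sigma})^{1/(1+\sigma)},\qquad\nabla h=k\nu^{1-\sigma}(\omega^\sigma,y^\sigma).$$

We also use the balancing map
$$\operatorname{bal}(\zeta,u,v)=([\zeta]_+,\ \max\{u,v/2,0\},\ \max\{v,u/2,0\}).$$
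Its values satisfy $0\le u/2\le v\le2u$. We call such $\theta$ *balanced*.

**One step.** Let $\theta$ be balanced and let $a\ge0$ be an *anchor*. Put $F_a(z)=F(a)+\ell(z-a)$. A step computes $\theta^+$ as follows.

1. Put $w=(z,\omega,y)=\nabla\Phi(\theta)$ and
$$\theta'=(\zeta',u',v')=\theta-\tfrac14\big[Cw+(F_a(z),0,0)\big].$$
2. Run (5)–(6) with $B=A/4$ and $u',v'$ to obtain $\tilde y$ and $\xi$. Put
$$\tilde\theta=\theta'+(0,0,\xi-\tfrac14S\tilde y),\qquad\tilde w=\nabla\Phi(\tilde\theta).$$
By (7), $\tilde w$ has the form $(\tilde z,\tilde\omega,\tilde y)$.
3. Put
$$H=C\tilde w+(F_a(\tilde z),0,S\tilde y),\qquad\theta''=\theta-\tfrac14H,\qquad\theta^+=\operatorname{bal}(\theta'').$$

We check that $u',v'$ satisfy (4). For a good, Lemma 2 and the balance of $\theta$ give
$$u_j'\ge u_j-\frac{v_j}{4k}\ge\frac34u_j,\qquad v_j'\le v_j+\frac{u_j}{4k}\le3u_j. \tag{14}$$
For a factor $l$ they give $v_l'\ge v_l-u_l/(4k)\ge0$.

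**One stage.** We start from $y^0=0$. Given $y^s$, put $a=y^s$ and $p=[-JF(a)]_+$. Define $\theta^{\rm in}=(a,u,v)$ by
$$(u_l,v_l)=\begin{cases}\nabla h(p_l+a_l,\,a_l),&2a_l\ge p_l,\\ \nabla h(p_l,0)=(kp_l,0),&2a_l<p_l.\end{cases} \tag{15}$$
Starting from $\theta_0=\operatorname{bal}(\theta^{\rm in})$, make $T$ steps, grouped in rounds of $M$ steps.

The anchor is fixed during a round. At the end of a round, let $\bar z$ be the average of its $M$ vectors $\tilde z$, and replace $a$ by
$$a^+=\big[\bar z-\ell^{-1}(F(\bar z)-F(a))\big]_+. \tag{16}$$
Thus a round needs two evaluations. The next approximation $y^{s+1}$ is the average of all $T$ vectors $\tilde z$, completed by zeros on $Z$.

We measure progress by
$$D(\theta)=\Phi(\theta)+\Phi^*(\hat w)-(\theta,\hat w)\ge0.$$
Both $\Phi$ and $\Phi^*$ are positively homogeneous of degree two, so $(\theta,\hat w)\le\frac12\Phi(\theta)+2\Phi^*(\hat w)$. Together with (12) this gives
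$$\Phi(\theta)\le2D(\theta)+2\Phi^*(\hat w),\qquad\Phi^*(\hat w)\le\tfrac12G^2+\tfrac k2\|\hat p+2\hat y\|^2\le9kG^2. \tag{17}$$

Below, $r=\|y^s-y^*\|$ is the distance in the full economy at the start of a stage.

**Lemma 4.** $D(\theta^{\rm in})\le85kr^2+4kW$.

*Proof.* The first block contributes $\frac12\|a-\hat y\|^2\le\frac12r^2$.

Fix a coordinate $l$ and omit its index. Let $P$ be the argument of $\nabla h$ in (15). Put
$$\hat P=(\hat p+\hat y,\hat y),\qquad\Delta=\hat P-P,\qquad d^2=(a-\hat y)^2+(p-\hat p)^2.$$
The coordinate contributes $D_l=h(\hat P)-h(P)-(\nabla h(P),\Delta)$.

*Case $2a\ge p$.* Both entries of $P$ lie in $[a,3a]$, their sum is at most $4a$, and $\|\Delta\|^2\le3d^2$.

Suppose first that $\|\Delta\|<a/2$. On the segment $[P,\hat P]$ both entries are at least $a/2$, and $\nu\le5a$. There the Hessian
$$\nabla^2h=k\big[\sigma\operatorname{diag}((\nu/\omega)^{1-\sigma},(\nu/y)^{1-\sigma})+(1-\sigma)\nabla\nu\nabla\nu^T\big]$$
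has norm at most $k(10\sigma+2)\le3k$. So $D_l\le\frac32k\|\Delta\|^2$.

Suppose next that $\|\Delta\|\ge a/2$. Then all entries of $\nabla h(P)$ and $\nabla h(\hat P)$ lie in $[0,(8+\sqrt2)k\|\Delta\|]$. So
$$D_l\le(\nabla h(\hat P)-\nabla h(P),\Delta)\le14k\|\Delta\|^2.$$
In both situations $D_l\le42kd^2$.

*Case $2a<p$.* Here
$$D_l\le\tfrac k2(\hat p+2\hat y)^2+\tfrac k2p^2-kp(\hat p+\hat y)\le k\big[(p-\hat p)^2+\hat p\hat y+\tfrac52\hat y^2\big].$$
If $\hat p>\hat y$, this is at most $kd^2+4k\hat p\hat y$. If $\hat p\le\hat y$, then
$$\hat y\le2\hat y-\hat p<2(\hat y-a)+(p-\hat p)\le\sqrt5\,d,$$
and so $D_l\le19kd^2$.

Finally, $\|a-\hat y\|\le r$ and $\|p-\hat p\|\le\ell r\le r$. So the numbers $d^2$ sum to at most $2r^2$, and summation over $l$ proves the lemma. □

**Lemma 5.** *For every $\theta$ we have $D(\operatorname{bal}\theta)\le D(\theta)+2^{-k}\Phi(\operatorname{bal}\theta)$. Every step satisfies*
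$$D(\theta^+)\le D(\theta)-\tfrac14(H,\tilde w-\hat w)+2^{-k}\big(\Phi(\theta)+\Phi(\theta^+)\big). \tag{18}$$

*Proof.* Balancing decreases no coordinate, and $\hat w\ge0$. It multiplies each $\rho(u_l,v_l)^k$ by a factor between $1$ and $1+2^{-k}$. This proves the first claim.

Since $\Phi$ is convex with a 1-Lipschitz gradient,
$$\Phi(\theta'')\le\Phi(\tilde\theta)+(\tilde w,\theta''-\tilde\theta)+\tfrac12\|\theta''-\tilde\theta\|^2,$$
$$\Phi(\theta)\ge\Phi(\tilde\theta)+(\tilde w,\theta-\tilde\theta)+\tfrac12\|w-\tilde w\|^2.$$
The term $S\tilde y$ cancels in $\theta''-\tilde\theta$. Hence
$$\|\theta''-\tilde\theta\|\le\tfrac{1+\sqrt3}4\|w-\tilde w\|+\|\xi\|,\qquad\text{so}\qquad\tfrac12\|\theta''-\tilde\theta\|^2\le\tfrac12\|w-\tilde w\|^2+\|\xi\|^2.$$
Combining these inequalities, we obtain
$$D(\theta'')\le D(\theta)-\tfrac14(H,\tilde w-\hat w)+\|\xi\|^2.$$

By (14), $[v_j']_+\le2\rho(u_j,v_j)$. So the vector $\bar v$ of Lemma 3 satisfies $\|\bar v\|^2\le8k\Phi(\theta)$. Since $\|B\|\le Q/4$, (7) and (11) give
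$$\|\xi\|^2\le4^{-k}Q^6\cdot8k\Phi(\theta)\le2^{-k}\Phi(\theta).$$
The first claim, applied to $\theta''$, now yields (18). □

**Lemma 6.** *Let $\Sigma_t$ be the sum of $(H,\tilde w-\hat w)$ over the first $t$ steps of a stage, and let $\vartheta=2G\varepsilon_Z+E\varepsilon_Z^2/2$. Then*
$$\Sigma_t\ge-r^2-T\vartheta\quad(0\le t\le T),\qquad\Sigma_T\ge\frac T{2E}\|y^{s+1}-\hat y\|^2-r^2-T\vartheta .$$

*Proof.* The operators $C$ and $S$ are skew-symmetric, and $C\hat w=(J\hat p,0,-J\hat p)$. Therefore
$$(H,\tilde w-\hat w)=(F_a(\tilde z)-\hat f,\tilde z-\hat y)+(\hat f+J\hat p,\tilde z-\hat y)+(S\hat y-J\hat p,\tilde y-\hat y).$$
By (1) and $A\ge0$, the vectors $\hat f+J\hat p$ and $S\hat y-J\hat p$ are nonnegative. The first is orthogonal to $\hat y$. For the second,
$$(S\hat y-J\hat p,\hat y)=-(J\hat p,\hat y)=\sum_{j\in Z}p_j^*x_j^*\le2G\varepsilon_Z.$$
Since $\tilde z,\tilde y\ge0$, we get
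$$(H,\tilde w-\hat w)\ge(F_a(\tilde z)-\hat f,\tilde z-\hat y)-2G\varepsilon_Z. \tag{19}$$

Consider the first $M'$ steps of a round, where $1\le M'\le M$. Let $\bar z$ be the average of their vectors $\tilde z$, and put $a'=\bar z-\ell^{-1}(F(\bar z)-F(a))$. Then
$$F_a(\bar z)=F(\bar z)+\ell(a'-a),\qquad\|a'-\bar z\|\le\|a-\bar z\|.$$
The second relation gives
$$2(a'-a,\bar z-\hat y)=\|a'-\hat y\|^2-\|a-\hat y\|^2+\|a-\bar z\|^2-\|a'-\bar z\|^2\ge\|[a']_+-\hat y\|^2-\|a-\hat y\|^2.$$
Strong monotonicity gives
$$(F(\bar z)-\hat f,\bar z-\hat y)\ge\frac1E\|\bar z-\hat y\|^2-\varepsilon_Z\|\bar z-\hat y\|\ge\frac1{2E}\|\bar z-\hat y\|^2-\frac E2\varepsilon_Z^2.$$
The right side of (19) is convex in $\tilde z$. Hence these $M'$ steps contribute at least
$$M'\Big[\frac1{2E}\|\bar z-\hat y\|^2+\frac\ell2\big(\|[a']_+-\hat y\|^2-\|a-\hat y\|^2\big)-\vartheta\Big].$$

For complete rounds $[a']_+=a^+$, so the middle terms telescope. An incomplete last round contributes at least $-\frac12M\ell\|a-\hat y\|^2-M'\vartheta$. We have $M\ell\le2$, and the first anchor is within $r$ of $\hat y$. This proves the first inequality. For the second, keep the terms $\|\bar z-\hat y\|^2$ and apply Jensen's inequality. □

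We can now state the main result, in the original units.

**Theorem 1.** *Let A–C hold, let $E\ge\kappa$ and $0<\delta\le1$. Then the points $y^s\in\Omega$ generated by the method satisfy*
$$|y^{s+1}-y^*|^2\le\frac12|y^s-y^*|^2+\frac{V(E)}E+\delta G^2,\qquad s\ge0. \tag{20}$$
*A stage takes $O(\kappa k)$ evaluations, $O(Ek^4)$ products and $O(NEk^4)$ further operations, where $k=O(\ln(NE/\delta))$. All the constants are absolute.*

*Proof.* Let $\theta_0,\dots,\theta_T$ be the states of the stage. Put
$$\bar\Phi=\max_t\Phi(\theta_t),\qquad D_0=D(\theta^{\rm in})+\tfrac14(r^2+T\vartheta).$$
By Lemma 5 and (11),
$$D(\theta_t)\le D(\theta^{\rm in})-\tfrac14\Sigma_t+\tfrac\delta4\bar\Phi. \tag{21}$$
Lemma 6 gives $D(\theta_t)\le D_0+\frac\delta4\bar\Phi$ for all $t$. By (17), $\bar\Phi\le2D_0+\frac12\bar\Phi+18kG^2$, that is,
$$\bar\Phi\le4(D_0+9kG^2).$$

Now take $t=T$ in (21). Using $D(\theta_T)\ge0$ and the second inequality of Lemma 6, we get
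$$\frac T{8E}\|y^{s+1}-\hat y\|^2\le D_0+\frac\delta4\bar\Phi\le2D_0+9k\delta G^2.$$
By Lemma 4, $D_0\le86kr^2+4kW+T\vartheta/4$. Since $T\ge3000kE$,
$$\|y^{s+1}-\hat y\|^2\le\tfrac12r^2+W+\tfrac1{40}\delta G^2+4E\vartheta .$$
The goods in $Z$ add $\varepsilon_Z^2$ to the squared distance. By (13),
$$4E\vartheta+\varepsilon_Z^2\le8EG\varepsilon_Z+3E^2\varepsilon_Z^2\le\big(\tfrac12+\tfrac3{256}\big)\delta G^2.$$
Together with $W=V(E)/E$, this proves (20).

A stage has $O(\kappa k)$ rounds with two evaluations each. It has $T=O(Ek)$ steps, and each step needs $O(k^3)$ products and $O(Nk^3)$ further operations. □

**Corollary 1.** *Let A–C hold and $0<\varepsilon\le G$. Let $E\ge\kappa$ satisfy $V(E)\le E\varepsilon^2/4$. This is the case whenever*
$$E\ge\max\Big\{\kappa,\ \min\Big\{e_*,\ \frac{2\Pi}\varepsilon,\ \frac{8V}{\varepsilon^2}\Big\}\Big\}. \tag{22}$$
*Then the method finds $y\in\Omega$ with $|y-y^*|\le\varepsilon$ using*
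$$O\Big(\kappa\ln^2\frac{NEG}\varepsilon\Big)\ \text{evaluations}\qquad\text{and}\qquad O\Big(E\ln^5\frac{NEG}\varepsilon\Big)\ \text{products}.$$
*In particular, for every nonnegative $A$ one may take*
$$E=\max\big\{\kappa,\ \min\{2(1+\kappa)G/\varepsilon,\ 2G^2/\varepsilon^2\}\big\}. \tag{23}$$

*Proof.* By (20) and Lemma 1,
$$|y^s-y^*|^2\le2^{-s}G^2+2V(E)/E+2\delta G^2.$$
Take $\delta=\varepsilon^2/(8G^2)$ and $s=\lceil\log_2(4G^2/\varepsilon^2)\rceil$. The choices (22) and (23) are admissible by Lemma 1. □

The value (23) is computed from $\alpha,\beta,\kappa,c(0),b(0)$ and $\varepsilon$ alone. The value (22) refers to the unknown equilibrium. If no estimate of it is available, one can run the method with $E=\kappa,2\kappa,4\kappa,\dots$. From the first admissible $E$ onwards every output is $\varepsilon$-accurate, and the cost up to that point grows by at most one logarithmic factor. This procedure does not supply a stopping test.

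A product takes $O(N+\operatorname{nnz}A)$ operations, where $\operatorname{nnz}A$ is the number of nonzero entries. So the total work is $\tilde O(E(N+\operatorname{nnz}A))$ operations plus $\tilde O(\kappa)$ evaluations.

Compared with (2), and up to logarithms, the number $K=\|A\|/\sqrt{\alpha\beta}$ has been replaced by $\min\{e_*,\Pi/\varepsilon,V/\varepsilon^2\}$. For fixed $c$, $b$ and $\varepsilon$, the bound (2) is unbounded over nonnegative matrices, while the bound of Corollary 1 with (23) is constant. When $E\ge\max\{\kappa,e_*\}$, the dependence on $\varepsilon$ is polylogarithmic.

## 6. Lower bounds

We adapt the resisting oracle argument of Nemirovsky [14]. To keep the matrix nonnegative, the hidden vectors are placed in separate blocks and are chosen with small entries. Products may be requested at arbitrary points of $\mathbf R^N$.

**Theorem 2.** *Let $q\ge1$ be an integer and $\varepsilon>0$.*

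*(a) Consider a deterministic method that knows $c$ and $b$ and learns about $A$ only through fewer than $q$ products. There is an economy satisfying A–C with $\kappa=1$ and*
$$\max\{K,\ e_*,\ \Pi/\varepsilon,\ V/\varepsilon^2\}=O(q)$$
*on which its output $y$ has $|y-y^*|>\varepsilon$.*

*(b) Consider a deterministic method that knows $A$ and $b$ and learns about $c$ only through fewer than $q$ evaluations. There is an economy satisfying A–C with $\kappa=O(q)$ and $e_*=V=0$ on which its output has $|y-y^*|>\varepsilon$.*

*In both cases $N$ and $G/\varepsilon$ are bounded by a polynomial in $q$.*

*Proof.* (a) Put $P=2q$ and $d=4q$. Split $\mathbf R^{Pd}$ into $P$ blocks of size $d$. Odd blocks are goods and even blocks are factors. Let $o_i$ have entries $d^{-1/2}$ on block $i$ and zero elsewhere.

Given at most $q$ vectors, there is a unit vector $u_i$ supported on block $i$, orthogonal to them and to $o_i$, with entries at most $\sqrt{2/d}$ in absolute value. To see this, intersect the cube $[-1,1]^d$ with these at most $q+1\le d/2$ hyperplanes. A vertex of the intersection has at least $d/2$ entries equal to $\pm1$. Normalize it.

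For any such vectors $u_1,\dots,u_P$ define
$$A=P\sum_{i\text{ even}}\ \sum_{j=i\pm1,\ j\le P}\big(2o_io_j^T+(i-j)u_iu_j^T\big).$$
This matrix is nonnegative. Its row and column sums lie in $[2P,4P]$, so $\|A\|\le4P$. The operator $Sy=(A^T\lambda,-Ax)$ has the form
$$S=S_0+P\sum_{i<P}(u_iu_{i+1}^T-u_{i+1}u_i^T), \tag{24}$$
where $S_0$ is built from the $o_i$ alone.

Let $\chi_{P+1}=0$, $\chi_P=1$ and $\chi_{i-1}=\chi_{i+1}+\chi_i/P$ for $i=P,\dots,1$. Then $0\le\chi_i\le(1+1/P)^P<2.8$, and $\chi_i\ge1$ for even $i$. Put
$$y^*=\sum_{i=1}^P(8o_i+\chi_iu_i),\qquad f=(I+S)y^*=8(I+S_0)\sum_io_i+P\chi_0u_1 .$$
All entries of $y^*$ lie in $[4/\sqrt d,12/\sqrt d]$. The vector $f$ does not depend on $u_2,\dots,u_P$.

Define $c$ and $b$ by $(-c(x),b(\lambda))=y-f$. Then $\alpha=\beta=\kappa=1$, $c(x^*)=A^T\lambda^*$ and $b(\lambda^*)=Ax^*$. So $y^*$ is the GE, and
$$\|y^*\|\le12\sqrt P,\quad e_*\le12P,\quad\Pi\le4P\|y^*\|,\quad V\le2P\|y^*\|^2,\quad G\le(1+4P)\|y^*\|.$$

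We may assume that the method makes exactly $q-1$ queries $y_1,\dots,y_{q-1}$ and outputs $y_q$. Fix $u_1$ in advance. On receiving $y_t$ with $t<q$, choose $u_{t+1}$ orthogonal to $y_1,\dots,y_t$. On receiving $y_q$, choose all $u_i$ with $i>q$ orthogonal to $y_1,\dots,y_q$.

Then $(u_i,y_t)=0$ for $i>t$. By (24), the answer $Sy_t$ involves only $u_1,\dots,u_{t+1}$. So it can be given at time $t$ and agrees with the final matrix. At the end,
$$\|y_q-y^*\|^2\ge\sum_{i=q+1}^P\chi_i^2\ge P/4.$$
This proves (a) for $\varepsilon=\sqrt P/3$. Scaling $f$ gives every other $\varepsilon$.

(b) Treat all $Pd$ coordinates as goods, with the price function $c(y)=f-(I+S)y$. It satisfies B with $\alpha=1$ and $\kappa=1+4P$. Add one factor with technology row $(1,\dots,1)$ and supply $b(\lambda)=b_0+\lambda$. Here $b_0$ is the sum of the entries of $y^*$, which does not depend on the $u_i$.

The GE is $(y^*,0)$. Since $c(y^*)=0$, we have $e_*=V=0$. An evaluation of $c$ reveals exactly one product with $S$, so the argument of (a) applies. □

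The method of Section 5 uses $A$ only through products. Theorem 2 therefore shows that its total count
$$\tilde O\big(\kappa+\min\{e_*,\ \Pi/\varepsilon,\ V/\varepsilon^2\}\big)$$
of products and evaluations cannot be improved in any of its four terms by more than logarithmic factors, within the class of deterministic methods of this kind.

## 7. Concluding remarks

For a nonnegative technology, the number of products needed to approximate GE can be bounded in terms of demand and supply alone. The difficult markets are those that resemble LP. By (20), they matter only in proportion to their turnover.

The improvement concerns the order of the bound. We have not optimized the constants or the powers of the logarithm. The bound (2) remains preferable when $K$ is small, and also for a fixed economy as $\varepsilon\to0$, because it has a single factor $\ln\varepsilon^{-1}$. Given an estimate of $\|A\|$, one can compare (2) with Corollary 1 in advance and run the cheaper method.

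The lower bounds do not cover randomized methods or methods that read individual entries of $A$. We also leave open whether $O((\kappa+e_*)\ln(G/\varepsilon))$ products suffice without further logarithms.
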